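# A SHARP GROWTH CONDITION FOR NON-QUASI-NEWTON DFP METHODS WITH GOLDSTEIN LINE SEARCH IN THREE OR MORE VARIABLES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The non-quasi-Newton form of the DFP update satisfies $B_{k+1}s_k=q_ky_k$, where $q_k>0$ is free. We determine how large $q_k$ must be allowed to be if the method is to converge, for all Goldstein steps, on every uniformly convex $C^2$ function with bounded Hessian. Let $1\le K_1\le K_2\le\cdots$, and let the Goldstein constants satisfy $\rho<1/2<\sigma$. In three or more variables, a convergent rule with $q_k\le K_k$, adaptive or not, exists if and only if $\sum(\ln K_k/k)^2=\infty$. In two variables there is a convergent rule with $q_k\le1$.

## PROPOSAL OF THE PROBLEM AND THE ALGORITHMS

Consider the unconstrained problem

$$\min f(x),\qquad x\in R^n,\quad n\ge2. \tag{1.1}$$

Write $f_k=f(x_k)$, $g_k=\nabla f(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. Zhang, Song and Wang [1] insert a scalar $Q_k$ into the DFP method [2][3]. If its choice is left open, their method reads as follows.

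**Algorithm Q**

Step 1. Choose $x_1$, a symmetric positive definite $B_1$, and $0<\rho<\sigma<1$. Set $k=1$.

Step 2. Stop if $g_k=0$. Otherwise put $H_k=B_k^{-1}$ and $d_k=-H_kg_k$.

Step 3. Put $x_{k+1}=x_k+\lambda_kd_k$, where $\lambda_k>0$ satisfies the Goldstein conditions

$$\sigma g_k^Ts_k\le f_{k+1}-f_k\le\rho g_k^Ts_k. \tag{1.2}$$

Step 4. Choose $q_k>0$ and put $Q_k=q_ks_k^Ty_k$.

Step 5. Put

$$B_{k+1}=B_k-\frac{B_ks_ky_k^T+y_ks_k^TB_k}{s_k^Ty_k}+(Q_k+s_k^TB_ks_k)\frac{y_ky_k^T}{(s_k^Ty_k)^2}. \tag{1.3}$$

Step 6. Increase $k$ by one and return to Step 2.

Then $B_{k+1}s_k=q_ky_k$, and $q_k=1$ gives DFP. The inverse form of (1.3) is

$$H_{k+1}=\hat H_k+\frac{s_ks_k^T}{Q_k},\qquad \hat H_k=H_k-\frac{H_ky_ky_k^TH_k}{y_k^TH_ky_k}. \tag{1.4}$$

Scalars of this kind go back to Huang [4], Biggs [5], and Yuan and Byrd [6]. The choice in [1] is

$$Q_k(t,\tau)=t\,s_k^Ty_k+2\tau(f_{k+1}-f_k-g_k^Ts_k), \tag{1.5}$$

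with $t,\tau\ge0$ bounded and $t+\tau$ bounded away from zero. It keeps $q_k$ between positive constants that depend only on these bounds and on the Hessian bounds of $f$ [1, Lemma 3]. The convergence theorem of [1] needs extra conditions on the iterates, as do those of Yuan [7] and Xu [8] for DFP. We ask whether a better choice of $Q_k$ can remove such conditions, and how large $Q_k$ must be allowed to be for this purpose.

A *rule* is any way of determining $q_k>0$ from $B_1$ and the data $(x_j,f_j,g_j)$, $j\le k+1$. In particular, it sees the result of the line search before it chooses. A rule is *convergent* if the iterates reach or tend to the minimizer for every $f$ satisfying (a) and (b) below, every $x_1$ and $B_1$, and all step lengths satisfying (1.2). Throughout, $\{K_k\}$ is a nondecreasing sequence with $K_1\ge1$.

For $n\ge3$ and $\rho<1/2<\sigma$, we prove that a convergent rule with $q_k\le K_k$ exists exactly when

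$$\sum_{k=1}^\infty\Big(\frac{\ln K_k}{k}\Big)^2=\infty. \tag{1.6}$$

Thus $q_k=e^{\sqrt k}$ is convergent, whereas in this setting every rule with $q_k\le e^{\sqrt k/\ln (k+8)}$ fails. We also find the best exponent in the convergence rate when $K_k=\exp(k^\alpha)$ with $1/2<\alpha<1$, and show that $n=2$ is an exception. Finally, we give a convergent rule that becomes DFP after finitely many steps if the Hessian is Hölder continuous at the minimizer.

The closest negative result is that of Liu, Wang, Wen, Yuan and Zhang [9]. They show that DFP, the single rule $q_k=1$, can fail under strong Wolfe steps for every $n\ge2$. From them we take the idea of perturbing the gradients of a quadratic along a path of short steps, and of realizing the data by corrections with disjoint supports. Their path is planar. By Theorem 3, no planar construction can defeat all bounded rules, and we use a three-dimensional staircase instead.

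On the positive side, Byrd, Nocedal and Yuan [10] treat the convex Broyden class away from DFP. Since $B_{k+1}/q_k$ is the DFP update of $B_k/q_k$, Algorithm Q is also a self-scaling method [11] with factors $q_{k-1}/q_k$. Al-Baali [12] extends [10] to self-scaling methods. For scaled DFP that approach keeps the factors away from 1, which means geometric growth of $q_k$.

## PRELIMINARY LEMMAS AND PROOFS

We make the same assumptions as [1]:

(a) $f\in C^2(R^n)$;

(b) $mI\preceq\nabla^2f(x)\preceq MI$ for all $x$, where $0<m\le M$.

Let $x^*$ be the minimizer and $f^*=f(x^*)$. We consider infinite runs only. The letters $c,C$ denote positive constants independent of the iteration number, and $\asymp$ means that a ratio lies between two such constants. Put

$$u_k=\frac{s_k}{\|s_k\|},\quad e_k=\frac{g_k}{\|g_k\|},\quad v_k=\frac{y_k}{u_k^Ty_k},\quad \theta_k=-e_k^Tu_k,\quad \Theta_k=\sum_{j=k}^{k+n}\theta_j .$$

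Then $v_k^Tu_k=1$ and $1\le\|v_k\|\le M/m$. Formula (1.3) becomes

$$B_{k+1}=P_k^TB_kP_k+\mu_kv_kv_k^T,\qquad P_k=I-u_kv_k^T, \tag{2.1}$$

where $\mu_k=Q_k/\|s_k\|^2\in[mq_k,Mq_k]$. Hence every $B_k$ is positive definite. The first two lemmas are standard estimates of the kind used in [7][10].

**Lemma 1**

We have $\|s_k\|\asymp\theta_k\|g_k\|$, $\|e_{k+1}-e_k\|\le C\theta_k$, and

$$f_k-f^*\le(f_1-f^*)\exp\Big(-c\sum_{j<k}\theta_j^2\Big). \tag{2.2}$$

Proof. Taylor's formula and (1.2) give

$$\frac{2(1-\sigma)}M\theta_k\|g_k\|\le\|s_k\|\le\frac{2(1-\rho)}m\theta_k\|g_k\|.$$

Hence $\|e_{k+1}-e_k\|\le2\|y_k\|/\|g_k\|\le C\theta_k$. Also $f_k-f_{k+1}\ge c\theta_k^2\|g_k\|^2$ and $\|g_k\|^2\ge2m(f_k-f^*)$, which yield (2.2). ∎

**Lemma 2**

$$mq_k\le\operatorname{tr}B_{k+1}\le(1+C\theta_k)\operatorname{tr}B_k+Cq_k. \tag{2.3}$$

Proof. Since $B_ku_k$ is a positive multiple of $-e_k$, we have $u_k^TB_ku_k=\theta_k\|B_ku_k\|$. Together with $\|B_ku_k\|^2\le\|B_k\|u_k^TB_ku_k$, this gives $\|B_ku_k\|\le\theta_k\|B_k\|$. Now take traces in (2.1) and use

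$$\operatorname{tr}(P_k^TB_kP_k)=\operatorname{tr}B_k-2v_k^TB_ku_k+\|v_k\|^2u_k^TB_ku_k.\qquad∎$$

The next lemma requires no upper bound on the $q_j$ and no bound on $H_k$.

**Lemma 3**

Let $q=\min\{q_k,\dots,q_{k+n-1}\}$. Then

$$\min\{1,\ q/\operatorname{tr}B_k\}\le C\Theta_k^2. \tag{2.4}$$

Proof. The unit lower triangular matrices of a given order with entries bounded by $M/m$ form a compact set of invertible matrices. So there is $\eta>0$ such that, for orders up to $n$, the inverses remain uniformly bounded when entries of modulus at most $\eta$ are allowed above the diagonal.

Let $j$ be the largest index in $\{k+1,\dots,k+n\}$ such that $|v_a^Tu_b|\le\eta$ whenever $k\le a<b<j$. The matrix $(v_a^Tu_b)_{k\le a,b<j}$ has a bounded inverse. Hence there is a vector

$$z=e_k-\sum_{b=k}^{j-1}\alpha_bu_b,\qquad|\alpha_b|\le C,$$

with $v_a^Tz=0$ for $k\le a<j$. By Lemma 1, $e_j^Tz\ge1-C\Theta_k$. If $C\Theta_k>1/2$, then (2.4) is immediate, so we assume $e_j^Tz\ge1/2$.

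The vectors $v_k,\dots,v_{j-1}$ are independent and orthogonal to $z\ne0$, so $j<k+n$. By maximality, $|v_a^Tu_j|>\eta$ for some $a\in[k,j)$.

Define $w_{j-1}=u_j$ and $w_{a-1}=P_aw_a$, and let $\beta=\max_{k\le a<j}|v_a^Tw_a|$. Then $\|w_a-u_j\|\le n\beta$, and therefore $\eta\le(1+nM/m)\beta$. Repeated use of (2.1) gives

$$u_j^TB_ju_j\ge\sum_{a=k}^{j-1}\mu_a(v_a^Tw_a)^2\ge cq,\qquad z^TB_jz=z^TB_kz\le C\operatorname{tr}B_k .$$

Finally, $B_ju_j=-(u_j^TB_ju_j/\theta_j)e_j$. The Cauchy–Schwarz inequality for $z^TB_ju_j$ thus gives

$$(u_j^TB_ju_j)(e_j^Tz)^2\le\theta_j^2\,z^TB_jz .$$

Hence $q\le C\theta_j^2\operatorname{tr}B_k$. ∎

**Lemma 4**

Suppose that a run has $q_k\asymp K_k$, and that either $\theta_k\to0$ or $K_{k+1}/K_k$ is bounded. Then

$$\ln K_k\le C\Big(1+\sum_{j<k}\theta_j\Big). \tag{2.5}$$

Proof. In Lemma 3 we have $q\asymp q_k$. In the first case the right side of (2.4) is eventually less than 1. In the second case $\operatorname{tr}B_k\ge mq_{k-1}\ge cq_k$. In both cases (2.4) gives $q_k\le C\Theta_k^2\operatorname{tr}B_k$ for large $k$.

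Since $\Theta_k\le n+1$, (2.3) yields $\operatorname{tr}B_{k+1}\le(1+C\Theta_k)\operatorname{tr}B_k$ for large $k$. Take logarithms and sum, using $K_k\le C\operatorname{tr}B_{k+1}$ and $\theta_j\le1$. ∎

We now prepare the counterexample. We first prescribe points, values and gradients, and construct the function afterwards.

A *state with parameters* $(\varepsilon,\gamma,K)$ is a quadruple $(x,H,u,\nu)$. Here $0\ne x\in R^3$, $H$ is symmetric positive definite, $u=-Hx/\|Hx\|$, and $\nu$ is a unit vector orthogonal to $x$. We require

$$-u^Tx=\varepsilon\|x\|,\qquad x^THx\le\gamma\|x\|^2,\qquad H\nu=\nu/p\ \text{ for some }p\in(0,K]. \tag{2.6}$$

Note that $u^T\nu=0$. The following cycle takes three steps along almost the same line and then turns through almost a right angle. It decreases $\gamma$ whatever the rule does. Its steps are numbered locally by $j=0,1,2$.

**Lemma 5**

Fix $\zeta\in(0,1)$, and put $\zeta_0=\zeta_1=\zeta$, $\zeta_2=0$. There is $\bar\omega>0$ for which the following holds, with all constants depending only on $\zeta$. Let $(x,H,u,\nu)$ be a state with parameters $(\varepsilon,\gamma,K)$, let $R=\|x\|$, and suppose that

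$$4\varepsilon\le\omega\le\bar\omega,\qquad\varepsilon/2\le\varepsilon'\le\varepsilon,\qquad\xi:=\gamma K/\varepsilon^2\le\varepsilon^4 .$$

Start from $x_0=g_0=x$ and $H_0=H$, assign the values $f_j=\frac12\|x_j\|^2$, and update by (1.4). One can choose each $x_{j+1}$ in the direction $-H_jg_j$ from $x_j$, and each $g_{j+1}$, before an arbitrary $q_j\in(0,K]$ is revealed, so that the following statements hold.

(i) $\|x_3\|=R(1-\varepsilon^2/2+O(\varepsilon^4))$, and for $j=0,1,2$,

$$\|s_j\|\asymp R\varepsilon,\quad u_j=u+O(\varepsilon),\quad\|x_j\|=R(1+O(\varepsilon^2)),\quad\|g_j-x_j\|\le R\omega\varepsilon .$$

(ii) For $j=0,1,2$ we have $s_j^Ty_j>0$ and

$$\frac{f_{j+1}-f_j}{g_j^Ts_j}=\frac{1+\zeta_j}2+O(\varepsilon),\qquad\frac{g_{j+1}^Ts_j}{g_j^Ts_j}=\zeta_j+O(\varepsilon).$$

(iii) There is a matrix $A=I+O(\xi)$ with $Ax_3=x_3$ and $A^Tx_3=g_3$, such that $(x_3,AH_3A^T,u',\nu')$ is a state with parameters $(\varepsilon',\gamma e^{-\omega\varepsilon},K)$. Here $u'=\nu+O(\varepsilon)$ and $\nu'=u+O(\varepsilon)$.

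Proof. Scaling all points and gradients by the same factor leaves (1.4) unchanged, so let $R=1$. Let $\Pi=\nu^\perp$, and write $x_0=-\varepsilon u+\sqrt{1-\varepsilon^2}\,a_0$, where $a_0\in\Pi$ is a unit vector orthogonal to $u$. Put $x_{j+1}=x_j+L_ju_j$, where $u_j=-H_jg_j/\|H_jg_j\|$ and

$$L_0=(1-\zeta)\varepsilon,\qquad L_1=\zeta(1-\zeta)\varepsilon,\qquad L_2=-u_2^Tx_2 .$$

Choose

$$g_1=x_1+\omega\varepsilon a_0,\qquad g_2=x_2 .$$

All these vectors lie in $\Pi$, and $H_1,H_2$ preserve $\Pi$ and map $\nu$ to $\nu/p$. Let $a_j$ be the image of $u_j$ under the quarter turn of $\Pi$ that takes $u$ to $a_0$. Put $h_j=a_j^TH_ja_j$ and $\hat h_j=a_j^T\hat H_ja_j$, so that $\hat h_j\le h_j$.

*The first two steps.* We have $\hat H_0y_0=0$, $\hat H_0\preceq H_0$ and

$$x_0+\frac{y_0}{1-\zeta}=\Big(\sqrt{1-\varepsilon^2}+\frac{\omega\varepsilon}{1-\zeta}\Big)a_0 .$$

Since $\sqrt{1-\varepsilon^2}\ge1-\omega\varepsilon/4$, it follows that

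$$\hat h_0\le\gamma\big(1+\tfrac34\omega\varepsilon\big)^{-2}. \tag{2.7}$$

We show, first for $j=0$ and then for $j=1$, that

$$\|u_{j+1}-u_j\|=O(\hat h_jq_j/\varepsilon)=O(\varepsilon^5),\qquad h_{j+1}\le\hat h_j(1+O(\varepsilon^4)). \tag{2.8}$$

In both cases $y_j=L_j(u_j+O(\omega))$. Hence $s_j^Ty_j>0$ and $L_j^2/Q_j\asymp1/q_j$. On $\Pi$ the matrix $\hat H_j$ has rank one and equals $\hat h_jz_jz_j^T$, where $z_j^Ty_j=0$, $z_j^Ta_j=1$ and $\|z_j\|\le2$. Moreover,

$$\hat h_jq_j=O(\varepsilon^6),\qquad g_{j+1}^Tu_j=-\zeta^{j+1}\varepsilon+O(\varepsilon^5),$$

where for $j=1$ we use the case $j=0$ of (2.8). By (1.4),

$$-H_{j+1}g_{j+1}=-(g_{j+1}^Tu_j)\frac{L_j^2}{Q_j}u_j+O(\hat h_j).$$

The coefficient of $u_j$ is positive and $\asymp\varepsilon/q_j$, which proves the first estimate in (2.8). The second follows from

$$h_{j+1}=\hat h_j(z_j^Ta_{j+1})^2+\frac{L_j^2}{Q_j}(u_j^Ta_{j+1})^2\le\hat h_j(1+O(\varepsilon^5))+O(\hat h_j^2q_j/\varepsilon^2).$$

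No lower bound on $q_j$ has been used.

Consequently $L_2=\zeta^2\varepsilon+O(\varepsilon^5)$ and $x_3=ra_2$, where $r=\sqrt{1-\varepsilon^2}+O(\varepsilon^5)$. Statement (i) follows.

*The third step.* Since $ph_2=O(\xi\varepsilon^2)$, the equation

$$\eta+\frac{ph_2}\eta=\frac{\varepsilon'}{\sqrt{1-\varepsilon'^2}} \tag{2.9}$$

has two positive roots. Let $\eta$ be the smaller one. Then $\eta\le2ph_2/\varepsilon'=O(\xi\varepsilon)$. Put

$$g_3=x_3-r\eta\nu,\qquad w=a_2+\frac r{L_2}u_2,\qquad A=I-\eta w\nu^T .$$

Then $s_2^Ty_2=L_2^2>0$. For each $j$, both $g_j^Tu_j$ and $x_j^Tu_j$ equal $-\zeta^j\varepsilon+O(\varepsilon^5)$. Both $g_{j+1}^Tu_j$ and $x_{j+1}^Tu_j$ equal $-\zeta_j\zeta^j\varepsilon+O(\varepsilon^5)$. Since $f_{j+1}-f_j=\frac12(x_j+x_{j+1})^Ts_j$, we obtain (ii).

*The new state.* The matrix $A=I+O(\xi)$ fixes $\Pi$ pointwise. From $w^Tx_2=0$ and $w^Tx_3=r$ we get $A^Tx_2=g_2$ and $A^Tx_3=g_3$. So $H'=AH_3A^T$ satisfies

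$$H's_2=AH_3y_2=s_2/q_2 .$$

We may therefore take $\nu'=u_2$. It also follows that $H'x_3=AH_3g_3$ is orthogonal to $u_2$.

Since $s_2^Tg_3=0$, we have $g_2^TH_2g_3=0$, and (1.4) gives

$$H_3g_3=\hat H_2g_3=\beta H_2g_3+(1-\beta)H_2g_2,\qquad\beta=\frac{g_2^TH_2g_2}{y_2^TH_2y_2}>0 .$$

Here $H_2g_2$ is parallel to $u_2$, and $H_2g_3=r(H_2a_2-\eta\nu/p)$. Applying $A$ and projecting onto $u_2^\perp$, we find

$$H'x_3=\frac{\beta r\eta}p\Big[\Big(\eta+\frac{ph_2}\eta\Big)a_2-\nu\Big].$$

By (2.9), $u'=\sqrt{1-\varepsilon'^2}\,\nu-\varepsilon'a_2$, and so $-u'^Tx_3=\varepsilon'\|x_3\|$. Finally,

$$x_3^TH'x_3=g_3^T\hat H_2g_3\le g_3^TH_2g_3=r^2(h_2+\eta^2/p)\le r^2h_2(1+O(\varepsilon^4)).$$

By (2.7), (2.8) and $4\varepsilon\le\omega$, this is at most $r^2\gamma e^{-\omega\varepsilon}$ when $\bar\omega$ is small. ∎

**Lemma 6**

Let $n\ge3$, $\rho<1/2<\sigma$ and $0<\delta<1$. Let $\varepsilon_k>0$ be nonincreasing with limit zero. Suppose that $k\varepsilon_k$ is nondecreasing and that $\ln(kK_k)=o(k\varepsilon_k)$. Consider a rule that gives $q_k\le K_k$ on all $C^2$ functions satisfying

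$$\|\nabla^2f(x)-I\|\le\delta\qquad\text{for all }x. \tag{2.10}$$

Then on one such function the rule has a run with

$$f_k-f^*\ge\tfrac14\exp\Big(-2\sum_{j\le k}\varepsilon_j^2\Big)\qquad\text{for all }k. \tag{2.11}$$

Proof. We work in $R^3$. For $n>3$, add half the sum of squares of the other variables, start them at zero, and take $B_1$ block diagonal. On data for which the rule gives no value in $(0,K_k]$, use $q_k=1$. Once $f$ has been constructed, induction on $k$ shows that this replacement never occurred.

*The data.* Fix $0<\zeta<2\sigma-1$, and define

$$\omega_i=\sup_{j\ge i}\max\Big\{4\varepsilon_j,\ \frac{\ln(j^6K_{3j})}{j\varepsilon_j}\Big\},\qquad\gamma_i=\exp\Big(-\sum_{j\le i}\omega_j\varepsilon_j\Big).$$

Then $\omega_i$ is nonincreasing with limit zero, and

$$\gamma_i\le e^{-i\omega_i\varepsilon_i}\le\frac1{i^6K_{3i}},\qquad\gamma_ie^{-\omega_i\varepsilon_i}\le\gamma_{i+1}.$$

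Also $\varepsilon_j\ge\varepsilon_i/2$ for $i\le j\le2i$. For large $i$ we have $i\varepsilon_i\ge1$, and hence

$$\gamma_iK_{3i}/\varepsilon_i^2\le i^{-4}\le\varepsilon_i^4. \tag{2.12}$$

Number the cycles $i=i_0,i_0+1,\dots$, where $i_0$ is large. The constants below do not depend on $i_0$. The iteration numbers in cycle $i$ are at most $3i$.

Choose unit vectors $x,u\in\nu^\perp$ with $-u^Tx=\varepsilon_{i_0}$. There is a positive definite $H$ with $H\nu=\nu$ for which $Hx$ is an arbitrarily small positive multiple of $-u$. This gives an initial state with parameters $(\varepsilon_{i_0},\gamma_{i_0},K_{3i_0})$.

In cycle $i$, apply Lemma 5 with parameters $(\varepsilon_i,\gamma_i,K_{3i})$, $\omega=\omega_i$ and $\varepsilon'=\varepsilon_{i+1}$ to the transformed quantities

$$T_ix,\qquad T_i^{-T}g,\qquad T_iHT_i^T .$$

Here $T_{i_0}=I$ and $T_{i+1}=A_iT_i$, with $A_i$ the matrix in (iii). The rule is always given the untransformed data. These changes of variables preserve the search lines, (1.2) and (1.4). By (iii), the end of each cycle is a valid start for the next, with the same value and gradient. By (ii), all steps satisfy (1.2) if $i_0$ is large.

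By (2.12), $T=\lim T_i$ exists and

$$TT_i^{-1}=I+O(i^{-3})=I+O(\varepsilon_i^3). \tag{2.13}$$

Let $R_i,u^{(i)},\nu^{(i)}$ belong to the initial state of cycle $i$. Then $R_{i_0}=1$ and

$$e^{-\varepsilon_i^2}\le R_{i+1}/R_i\le e^{-\varepsilon_i^2/3}. \tag{2.14}$$

Say that $x_k$ is in cycle $i$ if it is one of the first three points of that cycle. Put $\varphi(x)=\frac12\|Tx\|^2$. For such a point, (i) and (2.13) give

$$f_k-\varphi(x_k)=O(R_i^2\varepsilon_i^3),\qquad g_k-\nabla\varphi(x_k)=O(R_i\omega_i\varepsilon_i). \tag{2.15}$$

*Separation.* Let $l>k$, with $x_k$ in cycle $i$ and $x_l$ in cycle $j$. We claim that

$$\|x_l-x_k\|\ge c_0R_i\varepsilon_i \tag{2.16}$$

for a constant $c_0>0$. Fix a small constant $\beta\in(0,1)$.

Suppose first that $j-i\le\beta/\varepsilon_i$. By (iii),

$$u^{(h)}+\nu^{(h)}=u^{(i)}+\nu^{(i)}+O(\beta)\qquad(i\le h\le j).$$

The image under $T$ of a step in cycle $h$ has unit direction $u^{(h)}+O(\varepsilon_h)$. The inner product of this direction with $u^{(i)}+\nu^{(i)}$ is $1+O(\beta+\varepsilon_i)\ge1/2$. Summing over the steps gives $\|T(x_l-x_k)\|\ge\|Ts_k\|/3$, and (2.16) follows.

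Suppose next that $j-i>\beta/\varepsilon_i$. The indices $h=i,\dots,i+\lfloor\beta/\varepsilon_i\rfloor$ are less than $j$ and at most $2i$. Hence (2.14) gives $R_j\le R_ie^{-\beta\varepsilon_i/12}$, and

$$\|Tx_k\|-\|Tx_l\|\ge R_i(\beta\varepsilon_i/13-C\varepsilon_i^2).$$

This proves (2.16) for large $i_0$.

*The function.* Let $\chi$ be smooth, equal to 1 near the origin, and supported in the unit ball. For $x_k$ in cycle $i$ put $r_k=c_0R_i\varepsilon_i/3$, and define

$$f(x)=\varphi(x)+\sum_k\chi\Big(\frac{x-x_k}{r_k}\Big)\Big[f_k-\varphi(x_k)+(g_k-\nabla\varphi(x_k))^T(x-x_k)\Big].$$

The radii are nonincreasing, so the supports are disjoint by (2.16). By (2.15), a term belonging to cycle $i$ has $C^2$ norm $O(\omega_i)$. Since $\omega_i\to0$, the series converges in the $C^2$ norm. Thus $f\in C^2$ and $\|\nabla^2f-I\|=O(\omega_{i_0})$, which gives (2.10) for large $i_0$.

The function has the prescribed values and gradients, so the data form a run. The supports stay away from the origin relative to $R_i$, so $f(x)=O(\|x\|^2)$ near $0$. Hence $x^*=0$ and $f^*=0$. Finally, $f_k\ge R_i^2/4$ and $i-i_0\le k$, so (2.14) gives (2.11). ∎

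## GLOBAL CONVERGENCE AND NONCONVERGENCE RESULTS

**Theorem 1.** Assume (a), (b) and $0<\rho<\sigma<1$. Let a run of Algorithm Q satisfy $q_k\asymp K_k$.

(i) If (1.6) holds, then $x_k\to x^*$.

(ii) If $K_{k+1}/K_k$ is bounded, then

$$f_k-f^*\le C\exp\Big(-c\sum_{j\le k}\Big(\frac{\ln K_j}j\Big)^2\Big). \tag{3.1}$$

Proof. Hardy's inequality [13, Theorem 326] states that

$$\sum_{k\le N}\Big(\frac1k\sum_{j\le k}\theta_j\Big)^2\le4\sum_{k\le N}\theta_k^2 .$$

Whenever (2.5) holds, we therefore have

$$\sum_{k\le N}\Big(\frac{\ln K_k}k\Big)^2\le C\Big(1+\sum_{k<N}\theta_k^2\Big). \tag{3.2}$$

If $x_k\not\to x^*$, then $\sum\theta_k^2<\infty$ by (2.2). In particular $\theta_k\to0$, so Lemma 4 applies and (3.2) contradicts (1.6). This proves (i). In (ii), Lemma 4 applies directly, and (3.2) and (2.2) give (3.1). ∎

**Theorem 2.** Let $n\ge3$, $\rho<1/2<\sigma$ and $0<\delta<1$. Consider any rule that gives $q_k\le K_k$ on the $C^2$ functions satisfying (2.10).

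(i) If (1.6) fails, then on one such function the rule has a run with $\inf_k\|g_k\|>0$.

(ii) If $K_k=\exp(k^\alpha)$ and $1/2<\alpha<\alpha'<1$, then on one such function the rule has a run with $f_k-f^*\ge\frac14\exp(-Ck^{2\alpha'-1})$.

Proof. (i) The sequence $\ln(2kK_k)/k$ is square summable. Choose a positive nondecreasing sequence $b_k\to\infty$ such that $a_k=b_k\ln(2kK_k)/k$ is still square summable. Put $\varepsilon_k=\sup_{j\ge k}a_j$.

The sequence $ka_k$ is nondecreasing. Since $\varepsilon_k=\max\{a_k,\varepsilon_{k+1}\}$, so is $k\varepsilon_k$. The other hypotheses of Lemma 6 are immediate. Moreover,

$$a_j^2\le2\sum_{l\ge j}\frac{j^2a_j^2}{l^3}\le2\sum_{l\ge j}\frac{a_l^2}l .$$

Hence $\varepsilon_k^2\le2\sum_{l\ge k}a_l^2/l$, and $\sum\varepsilon_k^2\le2\sum a_l^2<\infty$. By (2.11), $f_k-f^*$ stays away from zero, and so does $\|g_k\|$.

(ii) Apply Lemma 6 with $\varepsilon_k=k^{\alpha'-1}$. ∎

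Taking $q_k=K_k$ in Theorem 1, we obtain the announced criterion.

**Corollary.** Let $n\ge3$ and $\rho<1/2<\sigma$. A convergent rule with $q_k\le K_k$ exists if and only if (1.6) holds.

For these $n,\rho,\sigma$, no member of the class (1.5) is convergent, even if $t$ and $\tau$ are chosen adaptively within their bounds. The extra conditions in [1] therefore cannot simply be deleted. On the other hand, every member becomes convergent when $Q_k(t,\tau)$ is multiplied by $e^{\sqrt k}$.

For $q_k=K_k=\exp(k^\alpha)$ with $1/2<\alpha<1$, (3.1) gives $f_k-f^*\le C\exp(-ck^{2\alpha-1})$. In the setting of Theorem 2, no rule with $q_k\le K_k$ can guarantee a larger exponent than $2\alpha-1$.

The next theorem shows that the restriction $n\ge3$ is necessary.

**Theorem 3.** Let $n=2$ and $0<\rho<\sigma<1$. Put

$$p_k=\hat H_kg_{k+1},\qquad w_k=\frac{s_k^Tg_{k+1}}{s_k^Ty_k}s_k .$$

The rule that takes $q_k=1$ if $\|w_k\|\le\|p_k\|$, and $q_k=2^{-k}$ otherwise, is convergent.

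Proof. Suppose that $x_k\not\to x^*$. Then $\|g_k\|\asymp1$, and Lemma 1 gives $\|s_k\|\asymp\theta_k\to0$ and $e_{k+1}^Tu_k\to0$.

Let $z_k$ be a unit vector orthogonal to $y_k$. Since $n=2$ and $u_k^Ty_k\ge(m/M)\|y_k\|$, we have $|e_{k+1}^Tz_k|\ge m/(2M)$ for large $k$. Also $\hat H_k=z_kz_k^T/(z_k^TB_kz_k)$, because the two sides agree on the basis $y_k,B_kz_k$. Hence, for large $k$,

$$e_{k+1}^Tp_k\ge\frac m{2M}\|p_k\|,\qquad\|p_k\|\ge\frac c{\operatorname{tr}B_k}. \tag{3.3}$$

Now $H_{k+1}g_{k+1}=p_k+w_k/q_k$ and $e_{k+1}^Tw_k\ge0$. If $k$ is large and $\|w_k\|\le\|p_k\|$, then $\theta_{k+1}\ge m/(4M)$, which is impossible. So for all large $k$,

$$\|w_k\|>\|p_k\|,\qquad q_k=2^{-k},\qquad u_{k+1}=\pm u_k+O(2^{-k}). \tag{3.4}$$

The Hessian is uniformly continuous on the initial level set, so

$$f_{k+1}-f_k=\tfrac12(g_k+g_{k+1})^Ts_k+o(\|s_k\|^2).$$

Put $D_k=|g_k^Tu_k|\asymp\|s_k\|$, and fix $\kappa$ with $\max\{|2\rho-1|,|2\sigma-1|\}<\kappa<1$. By (1.2), $|g_{k+1}^Tu_k|\le\kappa D_k$ for large $k$. Then (3.4) gives $D_{k+1}\le\kappa D_k+C2^{-k}$, and so $\sum\theta_k<\infty$.

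Since also $\sum q_k<\infty$, Lemma 2 shows that $\operatorname{tr}B_k$ is bounded. By (3.3), $\|p_k\|$ stays away from zero. But $\|w_k\|\le|g_{k+1}^Tu_k|/m\to0$, contrary to (3.4). ∎

Although a convergent rule in the setting of the Corollary must permit large values of $q_k$, it need not keep increasing them on smoother problems.

**Theorem 4.** Assume (a), (b) and $0<\rho<\sigma<1$. Put $q_1=1$. For $k\ge2$ put $q_k=2q_{k-1}$ if $\|g_k\|>e^{-\sqrt k}$, and $q_k=q_{k-1}$ otherwise.

(i) Every run satisfies $\|x_k-x^*\|\le Ce^{-\sqrt{k/2}}$.

(ii) If $\nabla^2f$ is Hölder continuous at $x^*$, then $q_k$ is eventually a constant $\bar q$, so that $B_k/\bar q$ eventually follows the DFP formula. If moreover $\rho<1/2<\sigma$, and $\lambda_k=q_{k-1}$ is taken whenever it satisfies (1.2), then the convergence is Q-superlinear.

Proof. (i) Apply Lemma 4 with $K_k=q_k$, followed by the Cauchy–Schwarz inequality and (2.2). This gives

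$$\ln q_k\le C+C\Big(k\ln\frac{f_1-f^*}{f_k-f^*}\Big)^{1/2}.$$

At a doubling index, $f_k-f^*\ge e^{-2\sqrt k}/(2M)$, and hence $\ln q_k\le Ck^{3/4}$. There are thus $O(k^{3/4})$ doublings up to any index $k$. For large $k$, some $j\in[k/2,k]$ is not a doubling index. Then

$$f_k-f^*\le f_j-f^*\le e^{-2\sqrt j}/(2m),$$

which proves (i).

(ii) We use the bounded deterioration argument of Dennis and Moré [14]. Keeping the numbers $q_k$, change variables linearly so that $\nabla^2f(x^*)=I$. By (i) and Hölder continuity, $y_k=s_k+O(\omega_k\|s_k\|)$ for a summable sequence $\omega_k$. With $\Pi_k=I-u_ku_k^T$, formula (2.1) gives

$$B_{k+1}=\Pi_kB_k\Pi_k+q_ku_ku_k^T+O\big(\omega_k(\|B_k\|+q_k)\big). \tag{3.5}$$

Thus $\|B_{k+1}\|\le(1+C\omega_k)\max\{\|B_k\|,q_k\}$, and so $\|B_k\|\le Cq_k$. Lemma 3 now gives $\Theta_k\ge c$. By (2.2) the convergence is R-linear, so there are only finitely many doublings.

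The matrices $E_k=B_k/\bar q-I$ are bounded. For large $k$, (3.5) gives $E_{k+1}=\Pi_kE_k\Pi_k+O(\omega_k)$, and hence

$$\|E_{k+1}\|_F^2\le\|E_k\|_F^2-\|E_ku_k\|^2+C\omega_k .$$

Therefore $E_ku_k\to0$, and the trial step $d=\bar qd_k$ satisfies $d+g_k=o(\|d\|)$. Taylor's formula gives

$$\frac{f(x_k+d)-f_k}{g_k^Td}\to\frac12,\qquad x_k+d-x^*=o(\|x_k-x^*\|).$$

The trial step is eventually accepted, and the convergence is Q-superlinear. ∎

The necessity of (1.6) has been proved for the function class (a), (b), for $\rho<1/2<\sigma$, and for a line search that may return any step satisfying (1.2). We do not claim it for functions with Lipschitz Hessian or for a particular implementation of the line search.
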